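# On Condorcet's Jury Theorem with Abstention and Bounded Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meir and Ghalme showed that costly elections can have nearly tied equilibria when voters estimate their pivotality from the expected margin. With $N$ voters these equilibria can approach a tie at any rate $N^{-\gamma}$, and the Jury Theorem fails once $\gamma\ge 1/2$. We determine how far this extends when voters are not given the expected margin. In our setting, successive electorates share a belief that depends only on the last $L$ tallies. The candidates' support functions cross transversally, and the cost distribution is known up to a common shift.

For fixed $L$, the critical exponent is
$$\gamma_L=\frac{L^2}{2(L^2+L+1)}.$$
Every smaller exponent can be sustained for all shifts in a small interval. No belief sustains a larger one outside a null set of shifts. In the same sense, staying within $O(N^{-1/2})$ of a tie takes recall of order $\log N$. We determine the leading constant in terms of the capacity of a Gaussian channel.

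## 1 Introduction

Suppose that $N$ voters choose between $A$ and $B$, and each independently favours $A$ with a fixed probability above one half. Condorcet's Jury Theorem says that majority rule elects $A$ with probability tending to one, provided that everyone votes. When voting is costly, the result also depends on who expects her vote to matter.

That expectation has to come from somewhere, and an obvious source is the record of past elections. We ask: (1) how close to a tie can elections be kept by voters who know only the last few results? (2) how long a record is needed for the winner to stay uncertain, election after election?

**The Calculus of Voting.** In the model of Downs (1957) and Riker and Ordeshook (1968), a voter participates if her probability of being pivotal is at least her effective cost. The true probability vanishes in large electorates, so in the limit only voters without a net cost turn out (Palfrey and Rosenthal 1985).

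**Heuristic pivotality.** The closest work to ours is that of Meir and Ghalme (2025), which builds on Ghalme and Meir (2024). They replace the true probability by a *perceived pivotality model* (PPM), a function $p(n,m)$ of the expected turnout and margin. Suppose that $p$ stays large at a tie and vanishes asymptotically elsewhere. Then there are stable equilibria whose cost thresholds converge to a *pivot point*, where the candidates have equal active support.

Their Theorem 10 distinguishes three rates of convergence. The leader's winning probability tends to one if convergence is slower than $N^{-1/2}$, to a constant below one at that rate, and to one half if it is faster. Their Polynomial PPM attains every rate $N^{-\gamma}$ without knowing the pivot point. It does, however, take the exact expected margin as an input.

**Learning to turn out.** Several papers study particular adjustment processes. These include trial and error (Bendor, Diermeier, and Ting 2003), responses to noisy polls (Diermeier and Van Mieghem 2008), and poll-based learning that selects among equilibria (Demichelis and Dhillon 2010). Landgren, Juul, and Strogatz (2021) let voters judge closeness from their neighbours, and Wolf and Meir (2026) add candidate positioning to costly voting. We know of no earlier bound on the closeness attainable by *all* rules that use a record of a given length.

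**Bounded recall.** Agents who forget can use observable actions to store information. This idea is familiar from repeated games (Lehrer 1988) and decentralized control (Witsenhausen 1968), and our constructions rely on it. In learning with a finite memory (Hellman and Cover 1970), the learner chooses what to store. Here the only storage is the election result, which is noisy and is also the quantity that must stay near a tie.

### 1.1 Our Contribution

We keep the electorate of Meir and Ghalme and let perceived pivotality be an arbitrary shared function of the last $L$ tallies. Each election has a fresh electorate. We assume a smooth, transversal pivot point whose location is unknown because all costs may be shifted by a small common amount. Everything else is known.

**Our Results:**

- For fixed $L$ and $\gamma>\gamma_L$, every rule fails, for most shifts and from every history, to keep even $2L+1$ consecutive thresholds within $N^{-\gamma}$ of the pivot point (Theorem 4).
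- For $0<\gamma<\gamma_L$, a single rule attains this rate for every shift and elects $A$ with high probability (Theorem 5). The first critical exponents are $1/6$, $2/7$ and $9/26$.
- Sustaining distance $r/\sqrt N$ takes recall $(\Lambda(r)+o(1))\ln N$, where $\Lambda$ is given by a channel capacity (Theorem 6). If the support functions cross only once, persistently uncertain outcomes need logarithmic recall, and persistent coin flips need more than logarithmic recall (Corollary 7).

Section 5 applies these results to the Polynomial PPM. It also shows that monotone rules, and rules that know nothing about the distribution, come close to the optimum when $L$ is large.

## 2 Model

### 2.1 Elections and Pivot Points

Each voter has a cost in $[0,1]$ and a preferred candidate, drawn independently from a common distribution. The *support function* $s_X(c)$ is the probability of preferring $X\in\{A,B\}$ and having cost at most $c$. Both functions are continuous and non-decreasing, and $s_A(1)+s_B(1)=1$. When perceived pivotality is $c$, exactly the voters with cost at most $c$ vote, so we also call $c$ the *threshold*. The *tally* is the pair $(V_A,V_B)$ of vote counts.

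**Definition 1 (Regular pivot point).** A point $c^*\in(0,1)$ is a *regular pivot point* if $s_A(c^*)=s_B(c^*)$, both functions are $C^2$ near $c^*$, and $s_A'(c^*)>s_B'(c^*)$.

We fix such a point throughout and write $\tau=s_A(c^*)$. Since $s_A'(c^*)>0$, we have $0<\tau<1/2$. We say that there is a *single crossing* if $c^*$ is the only zero of $s_A-s_B$ in $[0,1]$. This is assumed only where stated.

**The unknown shift.** For $x\ge -c^*$, put
$$S_X(x)=s_X(\min\{1,c^*+x\}),\qquad S_\bot=1-S_A-S_B,\qquad D=S_A-S_B.$$
Fix $\eta>0$ with $4\eta<\min\{c^*,1-c^*\}$. Take it small enough that on $[-4\eta,4\eta]$ the functions $S_A,S_B,S_\bot$ are positive and $C^2$, and $D'\ge\lambda$ for some $\lambda>0$. Let $\theta_0=c^*-\eta$ and $\Theta=[\theta_0,c^*]$.

In state $\theta\in\Theta$, every cost is lowered by $c^*-\theta$ and truncated at zero. The support functions become $S_X(c-\theta)$, and the pivot point becomes $\theta$. The law of the tally depends only on the *offset* $x=c-\theta$. It is multinomial with probabilities $S_A(x),S_B(x),S_\bot(x)$, and we denote it by $P_x$.

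### 2.2 Perceived Pivotality with Bounded Recall

Let $\mathcal Y$ be the set of tallies. A *rule with recall $L$* is any function $p:\mathcal Y^L\to[0,1]$. Given a state $\theta$ and an initial history $h=(Y_{1-L},\dots,Y_0)$, elections $t=1,2,\dots$ follow
$$c_t=p(Y_{t-L},\dots,Y_{t-1}),\qquad x_t=c_t-\theta,\qquad Y_t\sim P_{x_t}\ \text{ given the past.}$$
We call the argument of $p$ the *window*. A *model* is a sequence of rules, one for each $N$. The rules may depend on $s_A,s_B$ and $\Theta$, but not on $\theta$. Define
$$\rho_N(\theta;w,T)=\max_h\ \Pr\nolimits_{\theta,h}\big[\,|x_t|\le w\text{ for all }1\le t\le T\,\big].$$

**Definition 2 (Sustained distance).** A model *sustains distance $w_N$ at $\theta$* if $\rho_N(\theta;w_N,\lceil N^\varepsilon\rceil)\to1$ for some $\varepsilon>0$.

The initial history may depend on $\theta$. Our lower bounds therefore apply even to voters who start at the right threshold. They must allow exceptional states, since a constant rule is exactly right for one $\theta$.

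**Observation 1.** *If $T_N=N^{o(1)}$ and $\int_\Theta\rho_N(\theta;w_N,T_N)\,d\theta\to0$, then the model sustains $w_N$ only on a null set of states.*

Indeed, $\rho_N$ is non-increasing in $T$, and Fatou's lemma gives $\liminf_N\rho_N=0$ almost everywhere.

**Reading a tally.** Let $\sigma=(\ln N)/\sqrt N$. A tally $y$ *fits* $x$ if $|y_X/N-S_X(x)|\le\sigma$ for $X=A,B$. Throughout, $N$ is large. Implicit constants may depend on the support functions and on fixed parameters, but not on the rule, state or history.

**Lemma 2.** *Let $K=4/\lambda$.*

1. *A tally drawn from $P_x$ fails to fit $x$ with probability at most $4e^{-2\ln^2N}$.*
2. *$P_x(y)=O(1/N)$ for all $y$ and all $|x|\le4\eta$.*
3. *There is a function $\hat x$ on $\mathcal Y$ such that $|\hat x(y)-x|\le K\sigma$ whenever $y$ fits $x\in[-4\eta,4\eta]$.*
4. *For $\sigma\le w\le4\eta$, only $O(N^2w\sigma)$ tallies fit some $x\in[-w,w]$.*

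The proof is in Appendix A.

## 3 Characterizing Convergence Rates

In this section $L\ge1$ is fixed and $\gamma_L=L^2/(2(L^2+L+1))$.

### 3.1 The Lower Bound

While elections stay close, each window must determine the pivot point roughly. A window together with the next tally determines it up to $O(\sigma)$. Thus few blocks of length $L$ are available to each group of nearby states, but many blocks of length $L+1$ are needed. The next lemma limits the gap between these two counts. It is a counting analogue of the entropy inequality of Han (1978). A *block* of a word is a run of consecutive letters.

**Lemma 3.** *Let $\Sigma$ be a finite alphabet and $U\subseteq\Sigma^L$. There is a set $W\subseteq U\times\Sigma$ with $|W|\le L|U|^{1+1/L}$ and the following property. If all length-$L$ blocks of $y_1\dots y_{2L}$ lie in $U$, then some length-$(L+1)$ block lies in $W$.*

*Proof.* Assume $U\ne\emptyset$, and let $\#(v)$ count the words of $U$ that begin with $v$. If $|v|<L$ and $\#(v)>0$, call a letter $y$ *popular after $v$* when $\#(vy)\ge|U|^{-1/L}\#(v)$. At most $|U|^{1/L}$ letters are popular after any $v$. Let $W$ consist of the words $uy$ such that $u\in U$ and $y$ is popular after a suffix of $u$ of length $0,\dots,L-1$. This set has the stated size.

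Given $y_1\dots y_{2L}$ as in the statement, we have
$$\prod_{j=1}^L\frac{\#(y_{L+1}\dots y_{L+j})}{\#(y_{L+1}\dots y_{L+j-1})}=\frac1{|U|}.$$
So for some $j$, the letter $y_{L+j}$ is popular after $y_{L+1}\dots y_{L+j-1}$. The latter word is a suffix of $y_j\dots y_{L+j-1}\in U$. Hence $y_j\dots y_{L+j}\in W$. ∎

**Theorem 4 (Lower bound).** *For every $\gamma>\gamma_L$ there is $\varepsilon>0$ such that, for all large $N$ and every rule with recall $L$,*
$$\int_\Theta\rho_N(\theta;N^{-\gamma},2L+1)\,d\theta\le N^{-\varepsilon}.$$
*In particular, a model with recall $L$ sustains $N^{-\gamma}$ only on a null set of states.*

*Proof.* Since $\rho_N$ is non-decreasing in the distance, we may assume $\gamma<1/2$. Put $w=N^{-\gamma}$ and
$$\kappa=\tfrac14\left(\gamma\left(L+1+\tfrac1L\right)-\tfrac L2\right).$$
The assumption $\gamma>\gamma_L$ says exactly that $\kappa>0$. Let $\Sigma$ be the set of tallies that fit some offset in $[-w,w]$. By Lemma 2(4), $|\Sigma|/N=O(w\sqrt N\ln N)$.

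Cover $\Theta$ by $O(1/w)$ consecutive half-open intervals $J$ of length $w$, and set
$$U_J=\{u\in\Sigma^L:\operatorname{dist}(p(u),J)\le w\}.$$
Each $u$ lies in at most four of these sets. Call $J$ *heavy* if $|U_J|>N^\kappa w|\Sigma|^L$. The heavy intervals have total length at most $4N^{-\kappa}$, which bounds their contribution to the integral.

Fix an interval $J$ that is not heavy, and let $W_J$ be the set given by Lemma 3 for $U_J$. Fix $\theta\in J\cap\Theta$ and any history. Let $E$ be the event that $|x_t|\le w$ for all $t\le2L+1$ and that $Y_t$ fits $x_t$ for all $t\le2L$. By Lemma 2(1), adding the second requirement lowers the probability by at most $8Le^{-2\ln^2N}$.

On $E$, every length-$L$ block of $Y_1\dots Y_{2L}$ produces a threshold within $w$ of $\theta$, and so lies in $U_J$. Therefore $Y_j\dots Y_{j+L}=uy$ for some $j\le L$ and some $uy\in W_J$. The tally $y$ fits $x_{j+L}=p(u)-\theta$, so
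$$|\theta-p(u)+\hat x(y)|\le K\sigma.\tag{1}$$

For fixed $j$ and $uy$, successive conditioning and Lemma 2(2) give
$$\Pr[E\text{ and }Y_j\dots Y_{j+L}=uy]=O(N^{-L-1}).$$
Hence $\Pr[E]$ is at most $O(N^{-L-1})$ times the number of words $uy\in W_J$ that satisfy (1). This bound does not involve the history. Each word satisfies (1) on a set of states of length at most $2K\sigma$. Thus
$$\int_{J\cap\Theta}\max_h\Pr[E]\,d\theta=O\big(\sigma|W_J|N^{-L-1}\big)=O\Big(\sigma\,(N^\kappa w)^{1+1/L}\,(|\Sigma|/N)^{L+1}\Big).$$
Summing over the $O(1/w)$ intervals gives
$$O\big(N^{2\kappa}\,w^{L+1+1/L}\,N^{L/2}\ln^{L+2}N\big)=O\big(N^{-2\kappa}\ln^{L+2}N\big).$$
The whole integral is therefore $O(N^{-\kappa})$, and $\varepsilon=\kappa/2$ suffices. ∎

### 3.2 A Matching Rule

A rule could write all the digits of $\theta$ into the last $L$ margins. This gives exponent $(L-1)/(2L)$, as in Proposition 9 below, and so gives nothing for $L=1$. The optimal rule always leaves one digit of $\theta$ out of the window. The missing digit causes an error in the threshold, and that error writes the digit into the next tally.

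**Theorem 5 (Matching rule).** *Let $0<\gamma<\gamma_L$, and let $g:\Theta\to(0,\infty)$ be continuous. There is a model with recall $L$ that has the following property for large $N$. For every $\theta\in\Theta$, every history and every $T$, with probability at least $1-4(T+1)e^{-2\ln^2N}$, all but at most $L+2$ of the first $T$ elections are won by $A$ and satisfy*
$$x_t=(1+o(1))\,g(\theta)N^{-\gamma}.\tag{2}$$
*The $o(1)$ is uniform, and from a suitable history there are no exceptional elections. In particular, taking $g=1/2$, the model sustains $N^{-\gamma}$ at every $\theta\in\Theta$.*

*Proof.* **The grid.** Set
$$\Delta=16K\sigma,\qquad b=\big\lceil(8/\Delta)^{1/(L^2+L+1)}\big\rceil,\qquad R=b^{L+1}.$$
Then $\Delta R=O(\Delta^{2\gamma_L})=o(N^{-\gamma})$. Let $\Gamma=\Theta\cap(\theta_0+\frac\Delta4\mathbb Z)$. Every $\vartheta\in\Gamma$ has a unique expression
$$\vartheta=\theta_\ell+\Delta\sum_{j=0}^Ld_jb^j,\qquad \theta_\ell=\theta_0+\Delta(\ell_1R+\ell_2/4),$$
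with digits $d_j\in\{0,\dots,b-1\}$ and a *label* $\ell=(\ell_1,\ell_2)\in\mathbb Z_{\ge0}\times\{0,1,2,3\}$. The number of labels is at most $4(\eta/(\Delta R)+1)\le8/(\Delta R)\le b^{L^2}$.

**The code.** Assign to the labels distinct tuples $(a_0,\dots,a_L)$ of vectors in $\mathbb Z_b^L$ that sum to zero. There are $b^{L^2}$ such tuples, and any $L$ of the vectors determine the remaining one. Let $e_j(\ell)<R$ be the integer whose base-$b$ expansion has $0$ in position $j$ and the entries of $a_j$ in the other $L$ positions. Let $H_\ell$ be a multiple of $(L+1)R$ nearest to $g(\theta_\ell)N^{-\gamma}/\Delta$. For $j=0,\dots,L$, define a *symbol* and a threshold by
$$k_j(\vartheta)=H_\ell+jR+e_j(\ell)+(b-1-d_j)b^j,\qquad f_j(\vartheta)=\vartheta+\Delta k_j(\vartheta).$$
Subscripts are read modulo $L+1$. Since $g$ is uniformly continuous,
$$\Delta k_j(\vartheta)=(1+o(1))\,g(\vartheta)N^{-\gamma}.\tag{3}$$

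The residue of $k_i(\vartheta)$ modulo $(L+1)R$ reveals $i$, $a_i$ and $d_i$. So the symbols $k_{j+1}(\vartheta),\dots,k_{j+L}(\vartheta)$ reveal $j$, the label, and every digit except $d_j$. The digit $d_j$ cancels in $f_j(\vartheta)$. These $L$ symbols therefore determine $f_j(\vartheta)$.

**The rule.** The *reading* of a tally $y$ is the integer nearest to $\hat x(y)/\Delta$. Call $y$ a *landslide* if $\hat x(y)<-3\eta/2$. Let $c^\circ=\theta_0-2\eta>0$, and call an election with threshold $c^\circ$ a *probe*. The rule uses the first case that applies.

1. The window contains a landslide. Suppose the latest one, $y$, occurred $j+1$ elections ago. Output $f_j(\vartheta)$, where $\vartheta$ is the grid point nearest to $c^\circ-\hat x(y)$, with ties broken in a fixed way.
2. The readings, oldest first, are $k_{j+1}(\vartheta),\dots,k_{j+L}(\vartheta)$ for some $j$ and $\vartheta$. Output $f_j(\vartheta)$.
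3. Output $c^\circ$.

**Analysis.** Assume that the first $T+1$ tallies fit their offsets, which has the stated probability. A probe has offset in $[-3\eta,-2\eta]$. Every other election has $|x_t|\le\eta+o(1)$. So each of these tallies is a landslide exactly when its election is a probe.

After a probe, case 1 selects a point $\vartheta$ with $|\vartheta-\theta|\le\Delta/4+2K\sigma$. An election with threshold $f_j(\vartheta)$ then has
$$|\hat x(Y_t)-\Delta k_j(\vartheta)|\le\Delta/4+3K\sigma<\Delta/2,$$
so its reading is $k_j(\vartheta)$. Case 1 outputs $f_0(\vartheta),\dots,f_{L-1}(\vartheta)$ in turn. By induction, case 2 continues the cycle with $f_L(\vartheta),f_0(\vartheta),\dots$ By (3), every election after the first probe, up to election $T$, satisfies (2). In particular, there are no exceptions if the initial history ends with a tally that fits $c^\circ-\theta$.

Now let $L\le t\le T$, and suppose that none of elections $1,\dots,t+2$ is a probe. Then elections $t+1$ and $t+2$ both use case 2. Let $\vartheta'$ be a grid point that witnesses this for election $t+1$. The reading of $Y_t$ is a symbol of $\vartheta'$, so $x_t=(1+o(1))g(\vartheta')N^{-\gamma}$. The reading of $Y_{t+1}$ is also a symbol, so $x_{t+1}=o(1)$. Since $c_{t+1}=\vartheta'+o(1)$, we get $\vartheta'=\theta+o(1)$, and (2) holds at $t$.

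The only possible exceptions are the first $L-1$ elections, the first probe, and the two elections before it. Finally, (2) gives $(V_A-V_B)/N\ge\lambda x_t-2\sigma>0$, so $A$ wins. ∎

## 4 Non-Jury Theorems for Pivot Points

Since $\gamma_L<1/2$, no fixed recall reaches the scale at which the Jury Theorem fails. We now let the recall $L_N$ grow with $N$. Let
$$F=\sum_{X\in\{A,B,\bot\}}\frac{S_X'(0)^2}{S_X(0)}$$
be the Fisher information in one voter's action. Let $\mathsf C(a)$ be the largest mutual information, in nats, between a random variable $Z\in[-a,a]$ and $Z$ plus independent standard normal noise. This is the capacity of the amplitude-constrained Gaussian channel (Smith 1971). It is continuous in $a$ and satisfies the standard bounds
$$\tfrac12\ln\Big(1+\frac{2a^2}{\pi e}\Big)\le\mathsf C(a)\le\tfrac12\ln(1+a^2).\tag{4}$$
Define $\Lambda(r)=1/\big(2\,\mathsf C(r\sqrt F)\big)$.

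**Theorem 6 (Recall needed at the critical scale).** *Let $r>0$.*

1. *If $\limsup L_N/\ln N<\Lambda(r)$, then every model has $\int_\Theta\rho_N(\theta;r/\sqrt N,L_N+1)\,d\theta\to0$.*
2. *If $\liminf L_N/\ln N>\Lambda(r)$, then some model sustains $r/\sqrt N$ at every $\theta\in\Theta$.*
3. *If $L_N/\ln N\to\infty$, then some model sustains a distance $o(N^{-1/2})$ at every $\theta\in\Theta$.*

*Proof sketch.* Near a tie, a tally behaves like an observation of $\sqrt{NF}\,x_t$ with standard normal noise. The window must carry $\frac12\ln N$ nats about $\theta$, and each tally carries at most about $\mathsf C(r\sqrt F)$ nats. In the other direction, we repeat a random codeword periodically and decode both the codeword and its phase from the window. The full proof is in Appendix A. ∎

Call an election *$\delta$-open* if, given the past, each candidate wins with probability at least $\delta$. A model has a *persistent non-jury theorem* at $\theta$ if, for some $\delta,\varepsilon>0$ and suitable initial histories, the first $\lceil N^\varepsilon\rceil$ elections are all $\delta$-open with probability tending to one. It is *strong* if one can take $\delta=\frac12-o(1)$.

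**Corollary 7.** *Assume a single crossing.*

1. *If $L_N=o(\log N)$, every model has a persistent non-jury theorem only on a null set of states.*
2. *If $L_N=\Theta(\log N)$, some model has one at every state, but every model has a strong one only on a null set.*
3. *If $L_N=\omega(\log N)$, some model has a strong one at every state.*

| Recall | Sustainable at every state | Sustainable only on a null set | Persistent non-jury theorem |
|---|---|---|---|
| fixed $L$ | $N^{-\gamma}$ with $\gamma<\gamma_L$ | $N^{-\gamma}$ with $\gamma>\gamma_L$ | no |
| $L\to\infty$, $L=o(\log N)$ | $N^{-\gamma}$ with $\gamma<1/2$ | $O(N^{-1/2})$ | no |
| $\Theta(\log N)$ | $r/\sqrt N$ with $r$ large | $o(N^{-1/2})$ | yes, but not strong |
| $\omega(\log N)$ | some $o(N^{-1/2})$ | – | strong |

*Table 1: Summary of Sections 3 and 4. The last column assumes a single crossing and ignores null sets of states.*

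For example, Meir and Ghalme study $s_A(c)=0.1+c/2$ and $s_B(c)=0.4$, with an equilibrium at distance asymptotic to $r/\sqrt N$, where $r^2=80/9$. Here $F=15/8$. By (4), the recall needed to stay within this distance is asymptotically between $0.34\ln N$ and $0.63\ln N$.

## 5 Classification of PPMs

The lower bounds cover all rules, however unnatural. We now consider three restricted classes. The proofs are in Appendix B.

**Polynomial heuristics.** The Polynomial PPM is $\min\{q,m^{-\alpha}n^{-\beta}\}$, with $\alpha,\beta>0$ and $c^*<q\le1$. Its equilibria converge at rate $N^{-\beta/\alpha}$, so the static Jury Theorem holds when $\beta/\alpha<1/2$. (We follow Lemma 12 and Figure 2 of Meir and Ghalme. The sentence after that lemma and their Table 1 state the inequality in the reverse direction.)

Suppose that voters keep this PPM but feed it a *forecast* $(\hat n_t,\hat m_t)$ computed from the last $L$ tallies. Let $n_t=N(S_A+S_B)(x_t)$ and $m_t=N|D(x_t)|/n_t$ be the true expected turnout and margin. Call election $t$ *$\delta$-consistent* if $c_t\ge\delta$, $\hat n_t\ge\delta N$ and $\hat m_t\ge\delta m_t$. This is a very weak form of nontrivial equilibrium.

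**Corollary 8.** *Assume a single crossing, and fix $L$.*

1. *Let $\beta/\alpha>\gamma_L$ and $\delta>0$. For every forecasting method, outside a set of states of measure $o(1)$, the probability that $2L+1$ given consecutive elections are all $\delta$-consistent is $o(1)$ from every history.*
2. *Let $\beta/\alpha<\gamma_L$. Some forecasting method achieves the conclusion of Theorem 5 with $\gamma=\beta/\alpha$ and a suitable $g$. In every non-exceptional election, $\hat n_t/n_t$ and $\hat m_t/m_t$ are $1+o(1)$.*

Thus, with recall $L$, the upper end of the range in which this PPM supports a Jury Theorem at a pivot point moves from $1/2$ to $\gamma_L$.

**Monotone beliefs.** The PPMs of Meir and Ghalme are continuous and non-increasing in the margin. Imposing these two conditions costs little.

**Proposition 9.** *Let $L\ge2$ and $0<\gamma<\frac{L-1}{2L}$. Distance $N^{-\gamma}$ is sustained at every $\theta\in\Theta$ by rules that are continuous, non-increasing functions of the last $L$ realized margins $|V_A-V_B|/(V_A+V_B)$. These rules equal $1$ after $L$ ties, and equal $0$ if any of the margins exceeds $N^{-\gamma}$.*

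The gap between this exponent and $\gamma_L$ is only $1/(2L(L^2+L+1))$.

**Distribution-free beliefs.** The rules so far use the shape of the support functions. This knowledge can be replaced by slightly more recall.

**Proposition 10.** *Let $L\ge4$ and $0<\gamma<\frac{L-2}{2(L-1)}$. A single model with recall $L$ sustains $N^{-\gamma}$ at every regular pivot point of every pair of support functions.*

Since $\frac{L}{2(L+1)}>\gamma_L$, two extra tallies more than make up for not knowing the support functions, for every $L\ge2$.

## 6 Discussion

Our results do not contradict the static theorems of Meir and Ghalme. They measure how much information those theorems need. When the expected margin is supplied, any polynomial rate is possible. When only $L$ tallies are available, the limiting exponent is $\gamma_L$, and persistent non-jury outcomes need a record that grows with the electorate.

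Three restrictions should be kept in mind. First, the lower bounds show that at least one election in every short run is not too close. They do not show this for every election, nor do they say who wins it. Second, only tallies pass from one electorate to the next. If the previous threshold were also passed on, the update $c_{t+1}=c_t-\hat x(Y_t)$ would sustain distance $O(\sigma)$. Third, our rules are codes. They show that the bounds are tight and are not meant to describe real voters.

**Future directions.** We have not settled the endpoint $\gamma=\gamma_L$, or the exact exponents for monotone and distribution-free rules. It would also be interesting to determine the recall needed when the pivot point drifts between elections.

## A Missing Proofs

Write $y_\bot=N-y_A-y_B$.

### Proof of Lemma 2

Part 1 is Hoeffding's inequality applied to $V_A$ and $V_B$. For part 2,
$$P_x(y)=\frac{\prod_{X\in\{A,B,\bot\}}\Pr[\mathrm{Poisson}(NS_X(x))=y_X]}{\Pr[\mathrm{Poisson}(N)=N]}.$$
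By Stirling's formula, the numerator is $O(N^{-3/2})$ and the denominator has order $N^{-1/2}$.

For part 3, if $y$ fits both $x$ and $x'$ in $[-4\eta,4\eta]$, then $\lambda|x-x'|\le|D(x)-D(x')|\le4\sigma$. Let $\hat x(y)$ be any such offset, or $0$ if there is none.

For part 4, cover $[-w,w]$ by $O(w/\sigma)$ subintervals of length at most $\sigma$. Since $S_A$ and $S_B$ are Lipschitz there, each subinterval accounts for $O((N\sigma)^2)$ tallies. ∎

### Proof of Theorem 6

We adapt the random coding argument of Shannon (1948) and the strong converse of Wolfowitz (1957). Let $\phi$ be the standard normal density. We use the following result of Smith (1971). For each $a>0$ there is a finitely supported distribution $\nu$ on $[-a,a]$ such that
$$\mathrm{KL}\big(\mathcal N(z,1)\,\|\,\nu*\phi\big)\le\mathsf C(a)\quad\text{for all }|z|\le a,\tag{5}$$
with equality on the support of $\nu$.

For this $\nu$, put
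$$\tilde P_z=P_{z/\sqrt{NF}},\qquad Q=\int\tilde P_z\,d\nu(z),\qquad \iota(z,y)=\ln\frac{\tilde P_z(y)}{Q(y)}.$$
None of these depends on $\theta$. By definition,
$$\int e^{\iota(z,y)}\,d\nu(z)=1\quad\text{for every }y.\tag{6}$$

**Lemma 11.** *Uniformly for $|z|\le a$, if $Y\sim\tilde P_z$, then $\mathbb E\,\iota(z,Y)$ tends to the left side of (5), and $\mathbb E\,e^{|\iota(z,Y)|}=O(1)$.*

*Proof.* This is the usual local asymptotic normality calculation. Put
$$v_X=\frac{y_X-NS_X(0)}{\sqrt N},\qquad G=\frac1{\sqrt F}\sum_Xv_X\frac{S_X'(0)}{S_X(0)}.$$
Taylor expansion gives, uniformly in $y$ and $|z|\le a$,
$$\ln\frac{\tilde P_z(y)}{\tilde P_0(y)}=\sum_Xy_X\ln\frac{S_X(z/\sqrt{NF})}{S_X(0)}=zG-\frac{z^2}2+o(1)(1+\|v\|).$$
Consequently,
$$\iota(z,y)=\ln\frac{\phi(G-z)}{(\nu*\phi)(G)}+o(1)(1+\|v\|).$$
The logarithm on the right is continuous in $(z,G)$ and has absolute value at most $2a|G|+a^2/2$.

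Under $\tilde P_z$, the vector $v$ has bounded mean and, by Hoeffding's inequality, uniformly subgaussian tails. This gives the exponential moment bound. If $z_N\to z$, the Lindeberg central limit theorem shows that $G$ converges in law to $\mathcal N(z,1)$ under $\tilde P_{z_N}$. Uniform integrability gives convergence of the means, and compactness of $[-a,a]$ makes it uniform. ∎

**Part 1.** Take $a=r\sqrt F$, and write $L=L_N$ and $z_t=\sqrt{NF}\,x_t$. Let $I_t=\iota(z_t,Y_t)$ if $|z_t|\le a$, and let $I_t=0$ otherwise. Given the past, $I_t$ has mean at most $\mathsf C(a)+o(1)$ and variance $O(1)$.

By the assumption on $L$, there is $\kappa>0$ such that the conditional means of $I_1,\dots,I_L$ always sum to at most $(\frac12-2\kappa)\ln N$. Chebyshev's inequality for the centred martingale gives
$$\Pr\Big[\sum_{t=1}^LI_t>(\tfrac12-\kappa)\ln N\Big]=O\Big(\frac L{\ln^2N}\Big)=o(1),$$
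uniformly in the state and the history.

Consider an outcome $u=(y_1,\dots,y_L)$ outside this event for which $|z_1|,\dots,|z_L|\le a$. Its probability is $\prod_t\tilde P_{z_t}(y_t)\le N^{1/2-\kappa}Q^{\otimes L}(u)$, and the next offset is $p(u)-\theta$. Hence
$$\rho_N(\theta;r/\sqrt N,L+1)\le o(1)+N^{1/2-\kappa}\,Q^{\otimes L}\big\{u:|p(u)-\theta|\le r/\sqrt N\big\}.$$
The integral of the right side over $\Theta$ is at most $o(1)+2rN^{-\kappa}$.

**Parts 2 and 3.** We prove the following claim. For every $\Lambda'>\Lambda(r)$ there is $\zeta>0$ such that, for large $N$ and every $L\ge\Lambda'\ln N$, some rule with recall $L$ satisfies
$$\rho_N(\theta;r/\sqrt N,T)\ge1-Te^{-\zeta L}\quad\text{for all }\theta\in\Theta\text{ and all }T.\tag{7}$$
Part 2 follows at once. If $L_N/\ln N\to\infty$, then for each fixed $r$ the right side of (7) tends to one with $T=N$. Letting $r$ decrease to zero slowly enough gives part 3.

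To prove the claim, choose $a<r\sqrt F$ with $C:=\mathsf C(a)>1/(2\Lambda')$, and use the corresponding $\nu$. Put $\xi=(C-1/(2\Lambda'))/3$, so that $\sqrt N\le e^{(C-3\xi)L}$. Choose a grid $\Gamma\subset\Theta$ of size $O(e^{(C-2\xi)L})$ with a point within $e^{-\xi L}/\sqrt{NF}$ of every state.

Draw $2|\Gamma|$ codewords $Z^k=(Z^k_i)_{i\in\mathbb Z_L}$, with all entries independent and distributed as $\nu$. A window $(y_0,\dots,y_{L-1})$ *matches* $(k,s)$, where $s\in\mathbb Z_L$, if
$$\sum_i\iota(Z^k_{i+s},y_i)\ge(C-\xi)L.$$
The decoder returns the matching pair if there is exactly one.

Suppose that the entries $Y_i\sim\tilde P_{Z^k_{i+s}}$ of the window are independent given the code. The decoder commutes with rotations, so for every code its error probability does not depend on $s$. Take $s=0$ and average over the code. There are three kinds of error.

- *The pair $(k,0)$ does not match.* The summands are independent, with mean $C+o(1)$ and a bounded exponential moment. By Chernoff's bound, this has probability $e^{-\Omega(L)}$.
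- *A pair $(k',s')$ with $k'\ne k$ matches.* By (6) and Markov's inequality, each such pair matches with probability at most $e^{-(C-\xi)L}$. The total is $O(Le^{-\xi L})$.
- *A pair $(k,s')$ with $s'\ne0$ matches.* Colour $\mathbb Z_L$ with three colours so that $i$ and $i+s'$ always differ. As $i$ ranges over one colour class, the entries $Z^k_{i+s'}$ are jointly independent of the tallies $Y_i$. By (6), the sum over that class reaches $(C-\xi)L/3$ with probability at most $e^{-(C-\xi)L/3}$. The total over classes and shifts is at most $3Le^{-(C-\xi)L/3}$.

So some code has average error probability $e^{-\Omega(L)}$. At least half of its codewords have error probability at most twice the average. Assign $|\Gamma|$ of these to the grid points, writing $\vartheta_k$ for the point of codeword $k$. If the decoder returns $(k,s)$ with $k$ assigned, the rule outputs $\vartheta_k+Z^k_s/\sqrt{NF}$. Otherwise it outputs $0$.

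Given $\theta$, let $\vartheta_k$ be the nearest grid point. Consider independent elections at times $t\ge1-L$, with thresholds $\vartheta_k+Z^k_t/\sqrt{NF}$. Their normalized offsets differ from $Z^k_t$ by at most $e^{-\xi L}$, so $|x_t|\le r/\sqrt N$ for large $N$.

For bounded $z$ and $z'$, we have $\mathrm{KL}(\tilde P_z\|\tilde P_{z'})=O((z-z')^2)$, because the one-voter divergence is at most the $\chi^2$ divergence. By Pinsker's inequality, each window is within total variation $O(\sqrt L\,e^{-\xi L})$ of the law analysed above. For a suitable $\zeta>0$, the first $T$ windows are therefore all decoded correctly with probability at least $1-Te^{-\zeta L}$. On this event the rule reproduces the prescribed thresholds. The initial history was random, so some fixed history does at least as well. This proves (7). ∎

### Proof of Corollary 7

Regularity, the single crossing and compactness give $\lambda'>0$ such that
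$$|D(x)|\ge\lambda'|x|\quad\text{for all }x\in[-c^*,1].\tag{8}$$
By Hoeffding's inequality, the candidate with less active support wins with probability at most $e^{-ND(x)^2/2}$. So a $\delta$-open election has $|x_t|\le r_\delta/\sqrt N$ for a constant $r_\delta$.

For $|x|\le r/\sqrt N$, the central limit theorem gives winning probabilities $\Phi\big(\pm\sqrt N D'(0)x/\sqrt{2\tau}\big)+o(1)$, uniformly, where $\Phi$ is the standard normal distribution function. Hence a persistent non-jury theorem is equivalent to sustaining $r/\sqrt N$ for some integer $r$. A strong one is equivalent to sustaining some distance $o(N^{-1/2})$.

By (4), $\Lambda(r)$ is positive, tends to $0$ as $r\to\infty$, and tends to $\infty$ as $r\to0$. The three statements now follow from Theorem 6 and Observation 1. For the first, take a countable union of null sets over $r$. ∎

## B Proofs for Specific PPMs

### Proof of Corollary 8

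In a $\delta$-consistent election, $\delta\le\hat m_t^{-\alpha}(\delta N)^{-\beta}$. By (8),
$$\lambda'|x_t|\le m_t\le\hat m_t/\delta=O(N^{-\beta/\alpha}).$$
Part 1 follows from Theorem 4, applied with $\gamma_L<\gamma<\beta/\alpha$, and Markov's inequality.

For part 2, use the rule of Theorem 5 with $\gamma=\beta/\alpha$ and
$$g(\theta)=(2\tau)^{1-\gamma}\theta^{-1/\alpha}/D'(0).$$
When this rule prescribes $c_t$, forecast $\hat n_t=2\tau N$ and $\hat m_t=c_t^{-1/\alpha}(2\tau N)^{-\gamma}$. All prescribed thresholds lie in $[c^\circ,q)$ for large $N$, so the Polynomial PPM returns exactly $c_t$. Whenever (2) holds, $n_t\sim2\tau N$ and
$$m_t\sim\frac{D'(0)x_t}{2\tau}\sim\theta^{-1/\alpha}(2\tau N)^{-\gamma}\sim\hat m_t.\qquad∎$$

### Proof of Proposition 9

Let $\Delta$ be a large constant multiple of $\sigma$, and let $b=\lceil\Delta^{-1/L}\rceil$. Then $\Delta b=o(N^{-\gamma})$. Every state is within $\Delta/4$ of a point of $\Theta$ of the form
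$$\vartheta=c^*-\Delta\Big(\frac\ell4+\sum_{j=0}^{L-1}d_jb^j\Big),\qquad \ell\in\{0,1,2,3\},\quad d_j\in\{0,\dots,b-1\}.$$
Put $(\pi_0,\dots,\pi_{L-1})=(5+\ell,\,4-\ell,\,1,\dots,1)$ and $k_j=b\pi_j+d_j$. The *codewords* are the rotations $u=(k_j,\dots,k_{j+L-1})$, with subscripts modulo $L$. Give this codeword the value $f(u)=\vartheta+\Delta k_j$.

Suppose that two codewords satisfy $u\le u'$ coordinatewise. The vectors $\lfloor u/b\rfloor\le\lfloor u'/b\rfloor$ have equal sums, so they are equal. Their unique largest entry determines $j$ and $\ell$, and it follows that $d_i\le d_i'$ for all $i$. The coefficient of $d_i$ in $f$ is $\Delta(\mathbf 1[i=j]-b^i)\le0$. Thus $f$ is well defined and non-increasing on codewords. It remains so after we add the zero word with value $1$.

The function $\mu=D/(S_A+S_B)$ has positive derivative at zero. A tally that fits a small offset $x>0$ has realized margin $M=\mu(x)+O(\sigma)$. (We set $M=0$ if nobody votes.) By the choice of $\Delta$, if $k$ is an entry of a nonzero codeword and $|x-\Delta k|\le\Delta/4$, then
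$$\mu\big(\Delta(k-\tfrac13)\big)\le M\le\mu\big(\Delta(k+\tfrac13)\big).\tag{9}$$
Let $\psi_k$ be continuous and non-increasing, equal to $1$ up to $\mu(\Delta(k+\frac13))$ and to $0$ from $\mu(\Delta(k+\frac23))$ onwards. Define
$$p(M_1,\dots,M_L)=\max_u\ f(u)\prod_i\psi_{u_i}(M_i).$$
This function is continuous and non-increasing. It equals $1$ at the origin and, for large $N$, vanishes if some $M_i>N^{-\gamma}$.

If the margins satisfy (9) for the entries of a codeword $v$, then $p=\max_{u\ge v}f(u)=f(v)$. Start from such a window, for a point $\vartheta$ within $\Delta/4$ of $\theta$. As long as the tallies fit, the process cycles through the rotations of $v$, with offsets $O(\Delta b)$. Lemma 2(1) completes the proof. ∎

### Proof of Proposition 10

Put $v=N^{-\gamma}/3$ and $b=\lceil(3/v)^{1/(L-2)}\rceil$. For an integer $0\le k<b^{L-2}$, denote its base-$b$ digits by $d_2,\dots,d_{L-1}$, and set
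$$u_0=0,\qquad u_1=1,\qquad u_j=\frac{d_j+1}{b+1}\quad(2\le j<L).$$
The *cycle of $k$* is the periodic sequence of thresholds $(k+1+u_j)v$, for $j\in\mathbb Z_L$.

The rule rescales the last $L$ leads $(V_A-V_B)/N$ by an increasing affine map, so that the least is $0$ and the greatest is $1$. It then rounds them to multiples of $1/(b+1)$. If the result is a rotation of some $(u_0,\dots,u_{L-1})$, the position of $0$ gives the phase and the other entries give $k$. The rule then outputs the next threshold in the cycle of $k$, capped at $1$. In all other cases it outputs $0$. This rule does not refer to the support functions.

Let $c^*$ be any regular pivot point, and take $k=\lceil c^*/v\rceil$. The offsets in the cycle of $k$ lie in $[v,3v]$. A fitting tally at such an offset $x$ has lead $D'(0)x+O(v^2+\sigma)$. The rescaled leads are therefore $u_j+O(v+\sigma/v)$.

Now $bv\to0$ because $L\ge4$, and $b\sigma/v\to0$ because $\gamma\frac{L-1}{L-2}<\frac12$. So the rounding is exact for large $N$. Started from a fitting window of this cycle, the process follows the cycle as long as the tallies fit. Lemma 2(1) completes the proof. ∎
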